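\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bU}{\mathbf{\Upsilon}}
\newcommand{\uS}{\underline{\bS}}
\newcommand{\uP}{\underline{\bP}}
\newcommand{\ut}{\underline{\theta}}
\newcommand{\uh}{\underline{\hat\theta}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\fdr}{\mathsf{FDR}}
\newcommand{\pow}{\mathsf{PWR}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{Tr}
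\DeclareMathOperator*{\argmin}{argmin}

\title{A short power analysis of knockoff filters\\ for correlated designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The knockoff filter controls the false discovery rate for any covariance of the predictors, but its power depends on that covariance. The main theorem of Liu and Rigollet (2019) says that, for Gaussian designs, the power is close to one when most diagonal entries of the precision matrix of predictors and knockoffs are small. We give a short, self-contained proof. A deterministic inequality shows that each badly estimated coefficient costs the filter at most $2/q$ true discoveries, where $q$ is the target level, and Chebyshev's inequality counts those coefficients. For the part of the theorem that is uniform in the covariance, the original argument relies on a fixed point equation from the replica method. We use instead a second moment bound for one coordinate of the debiased Lasso. That part then holds in finite samples and needs no assumption on the limiting distribution of the estimator.
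\end{abstract}

\section{Introduction}

A scientist who screens thousands of candidate predictors wants a list with few spurious entries and few omissions. The knockoff filter \cite{BC15,CFJL18} is designed to meet the first demand. This paper is about the second.

We work in the linear model
\[
\bY=\bX\theta+\xi,\qquad \xi\sim\cN(0,n\sigma^2\bI_n),
\]
where $\theta\in\R^p$, $\sigma>0$, the $n$ rows of $\bX$ are i.i.d.\ $\cN(0,\bS)$ and independent of $\xi$, and $n/p\to\delta\in(0,\infty)$. Let $\cH_1$ be the support of $\theta$. A selected set $\hat\cH$ is judged by its false discovery rate and its power,
\[
\fdr=\E\,\frac{|\hat\cH\setminus\cH_1|}{|\hat\cH|\vee1},\qquad
\pow=\E\,\frac{|\hat\cH\cap\cH_1|}{|\cH_1|}.
\]
At level $q\in(0,1)$, the knockoff filter produces $\hat\cH$ as follows.
\begin{enumerate}
\item \textbf{Knockoffs.} Append $p$ columns $\tilde\bX$ so that the rows of $[\bX,\tilde\bX]$ are i.i.d.\ $\cN(0,\uS)$ and independent of $\xi$, where, for some $\mathbf s\in\R^p$,
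\[
\uS=\begin{bmatrix}\bS&\bS-\diag(\mathbf s)\\ \bS-\diag(\mathbf s)&\bS\end{bmatrix}\succ0 .
\]
The enlarged regression has coefficient vector $\ut=(\theta,0)\in\R^{2p}$.
\item \textbf{Scores.} Compute the debiased Lasso estimate $\uh^u$ of $\ut$, defined in \eqref{eq:lasso} below, and set $\Delta_j=|\uh^u_j|-|\uh^u_{j+p}|$ for $j=1,\dots,p$.
\item \textbf{Threshold.} With $\mathcal D$ the set of nonzero values of $|\Delta_j|$ and $\min\emptyset=\infty$, let
\begin{equation}\label{eq:T}
T=\min\Big\{t\in\mathcal D:\ \frac{c_0+\#\{j:\Delta_j\le-t\}}{\#\{j:\Delta_j\ge t\}\vee1}\le q\Big\}.
\end{equation}
\item \textbf{Selection.} Return $\hat\cH=\{j:\Delta_j\ge T\}$.
\end{enumerate}
The offset $c_0=1$ gives the guarantee $\fdr\le q$ of \cite{BC15,CFJL18}. Liu and Rigollet \cite{LR19} take $c_0=0$. Everything below holds for both values.

The main theorem of \cite{LR19}, their Theorem~5, bounds the loss of power in terms of the \emph{effective signal deficiency} $L$, a number that is small when most diagonal entries of $\uS^{-1}$ are small. It has two parts. The first holds for every $\delta$ and involves an effective noise level $\tau$, which may itself depend on the covariance. The second removes $\tau$ when $\delta>2$, so that the covariance enters through $L$ alone.

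\medskip
\noindent\textbf{Our contribution.} We prove both parts from one inequality, which bounds the number of true discoveries from below by an affine function of the number of large estimation errors. It holds for every realization of the data, so one can take expectations at once and never needs the asymptotic behavior of $T$. The first part then takes a few lines. The second part needs, in addition, the mean squared error of a single coordinate. We bound it directly, using a classical Gaussian inequality of Stein. No asymptotic theory of the Lasso is used, and no result of \cite{LR19}. As a complement, we give a short proof of the converse in \cite{LR19} for nondegenerate limits.

\medskip
\noindent\textbf{Notation.} Throughout, $[m]=\{1,\dots,m\}$, the $e_j$ are the standard basis vectors, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The $j$th column of $\bX$ is $\bX_j$, and $\bX_S$ collects the columns indexed by $S$. Precision matrices are $\bP=\bS^{-1}$ and $\uP=\uS^{-1}$. The upper tail of the standard normal law is $\Q$.

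\section{Existing work}

\noindent\textsc{Power of knockoffs:} Independent Gaussian predictors are treated in \cite{WBC17}. Fan, Demirkaya, Li and Lv \cite{FDLL20} deduce consistency from error bounds for the Lasso, under eigenvalue conditions. Later analyses in other regimes include \cite{KLM20,SJ22,WJ20}. The only proof of the theorem of Liu and Rigollet that we know of is the original one.

\medskip
\noindent\textsc{The original proof:} The argument in \cite{LR19} imports the limiting rate of false negatives from an analysis of the oracle-thresholded Lasso, where it is obtained by a truncation and a second limit. It then estimates three tail counts, and splits into cases according to whether these estimates force $T\le L^{1/4}$ eventually. We keep its idea of comparing $T$ with a fixed level.

The second part rests on a bound for $\tau$ drawn from the equation \cite[(37)]{JM14}. That equation is derived by the replica method and is not among the hypotheses of the theorem. Moreover, the computation in \cite[Appendix~A]{LR19} evaluates $\E\|\tau\mathbf Z\|^2$, for $\mathbf Z\sim\cN(0,\bI_p)$, as $p$. With the factor $\tau^2$ restored, it bounds $\tau$ only when there are more than $16$ observations per column. The remark ending Appendix~\ref{app:moment} repairs this slip, and our proof does without the equation.

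\medskip
\noindent\textsc{The debiased Lasso:} Celentano, Montanari and Wei \cite{CMW23} have since established the fixed point description for covariances with spectrum in a fixed compact subset of $(0,\infty)$. This does not cover the present setting, where $\uS$ may be arbitrarily ill conditioned and its largest eigenvalue diverges as $L\to0$. Bellec and Zhang \cite{BZ22,BZ23} prove asymptotic normality by differentiating the residual along one direction of the design. The conditioning in Appendix~\ref{app:moment}, the Jacobian \eqref{eq:J}, the identity \eqref{eq:id} and the use of Stein's inequality on it are due to them. We rederive what we need, which is little because we want only an upper bound on a second moment.

\section{Overview of the main results}

Call $(\bS,\theta)$ an \emph{instance} of dimension $m$ if $\bS\succ0$ is $m\times m$ and $\theta\in\R^m$, with data generated as in the introduction. The filter works with the instance $(\uS,\ut)$, for which $m=2p$. For a fixed $\lambda\ge0$, the Lasso and its debiased version are
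\begin{equation}\label{eq:lasso}
\hat\theta=\argmin_{b\in\R^m}\Big\{\frac1{2n}\|\bY-\bX b\|^2+\lambda\|b\|_1\Big\},\qquad
\hat\theta^u=\hat\theta+\frac{\bP\bX^\top(\bY-\bX\hat\theta)}{n-\|\hat\theta\|_0}.
\end{equation}
We consider sequences of instances indexed by $p\to\infty$ and suppress the index.

\begin{defn}[\cite{JM14,LR19}]\label{def:sdl}
A sequence of instances has a \emph{standard distributional limit} if the following hold.
\begin{itemize}
\item[(i)] For some constant $\tau>0$, the empirical law of the triples $(\theta_j,(\hat\theta^u_j-\theta_j)/\tau,\bP_{jj})$, $j\in[m]$, converges weakly, almost surely, to the law of $(\Theta,\Upsilon^{1/2}Z,\Upsilon)$, with $Z\sim\cN(0,1)$ independent of $(\Theta,\Upsilon)$.
\item[(ii)] $\|\theta\|_0/m\to\alpha:=\p[\Theta\ne0]$ and $\|\theta\|_1/m\to\beta:=\E|\Theta|$.
\end{itemize}
\end{defn}

As in \cite{LR19}, whose constants involve $1/\alpha$ and $\beta$, it is understood that $\alpha>0$ and $\beta<\infty$. The effective signal deficiency of the sequence is
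\[
L=\lim_{p\to\infty}\ \inf\big\{\epsilon>0:\ \#\{j\in[m]:\bP_{jj}\ge\epsilon\}\le\epsilon m\big\}.
\]

The proof is organized around two counts. For $t>0$, let
\[
N_t=\#\{j\in[m]:|\theta_j|>3t\},\qquad M_t=\#\{j\in[m]:|\hat\theta^u_j-\theta_j|\ge t\}
\]
be the numbers of strong signals and of large errors. Section~\ref{sec:lasso} shows that $\E M_t/m$ is asymptotically at most a multiple of $L$. Section~\ref{sec:ko} shows that the filter always makes at least $N_t-2(M_t+1)/q$ true discoveries. The theorem is the combination of these two facts.

\section{Baseline: errors of the debiased Lasso}\label{sec:lasso}

Knockoffs play no role in this section. The first lemma is needed only for the second part of the theorem.

\begin{lem}\label{lem:moment}
For any instance with $n\ge m+2$, any $\lambda\ge0$ and any $j\in[m]$,
\[
\E(\hat\theta^u_j-\theta_j)^2\le v_n\bP_{jj},\qquad
v_n:=4\Big(\frac n{n-m-1}\Big)^3\Big(\sigma^2+\frac{2\lambda\|\theta\|_1}n\Big).
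\]
\end{lem}

\begin{lem}\label{lem:errors}
Under a standard distributional limit, for every $t>0$,
\[
\liminf_{p\to\infty}\frac{N_t}m\ge\p[|\Theta|>3t],\qquad
\limsup_{p\to\infty}\frac{\E M_t}m\le L\Big(1+\frac v{t^2}\Big)
\]
with $v=\tau^2$. If $\lim n/m>1$, one may also take $v=\lim v_n$.
\end{lem}

As an illustration, take $m=p$ and select $\{j:|\hat\theta_j^u|\ge t\}$. There are at most $M_t$ false discoveries and at least $N_t-M_t$ true ones, so the false discovery proportion is at most $M_t/N_t$. Hence
\[
\limsup_{p\to\infty}\,(\fdr+1-\pow)\le\frac1\alpha\Big\{\p[0<|\Theta|\le3t]+2L\Big(1+\frac v{t^2}\Big)\Big\}.
\]
For $t=L^{1/4}>0$ this gives the oracle result \cite[Theorem~3]{LR19}.

\section{Results for general knockoff mechanisms}\label{sec:ko}

From now on $N_t$, $M_t$, $v_n$, $L$ and the quantities in Definition~\ref{def:sdl} refer to $(\uS,\ut)$. The next lemma is deterministic and applies to any vector $\uh^u\in\R^{2p}$.

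\begin{lem}\label{lem:count}
For every $t>0$, the knockoff filter satisfies
\[
|\hat\cH\cap\cH_1|\ \ge\ N_t-\frac2q\,(M_t+1).
\]
\end{lem}

Here is the theorem of Liu and Rigollet, with explicit constants.

\begin{thm}\label{thm:main}
Let $\lambda\ge0$ and $q\in(0,1)$, and suppose that the sequence $(\uS,\ut)$ has a standard distributional limit and effective signal deficiency $L$. Put
\[
C(L,v)=\inf_{t>0}\ \frac1\alpha\Big\{\p[0<|\Theta|\le3t]+\frac{2L}q\Big(1+\frac v{t^2}\Big)\Big\}.
\]
For fixed $q$, $v$ and law of $\Theta$, we have $C(L,v)\to0$ as $L\to0$. Moreover:
\begin{itemize}
\item[(a)] For every $\delta$, $\ \liminf_{p\to\infty}\pow\ge1-C(L,\tau^2)$.
\item[(b)] If $\delta>2$, then $\liminf_{p\to\infty}\pow\ge1-C(L,v_*)$, where
\[
v_*=4\Big(\frac\delta{\delta-2}\Big)^3\Big(\sigma^2+\frac{4\lambda\beta}\delta\Big).
\]
\end{itemize}
\end{thm}

The bound in (b) depends only on $L,q,\lambda,\sigma,\delta$ and the law of $\Theta$, as asserted in \cite{LR19}.\footnote{In \cite{LR19}, $\delta$ stands for $\lim n/p$ in the introduction and for $n/m$ in Definition~1. Our reading makes $\delta>2$ the weaker hypothesis, so both are covered. We treat $\theta$ as deterministic. If it is drawn independently of the design and the noise, condition on it and apply Fatou's lemma.} Its proof makes no use of the Gaussian limit of $\uh^u$. Indeed, Lemmas~\ref{lem:moment} and~\ref{lem:count} and Chebyshev's inequality give, for any $\uS\succ0$, $\theta\ne0$, $n\ge2p+2$ and $t>0$,
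\[
\pow\ \ge\ \frac{N_t}{\|\theta\|_0}-\frac2{q\|\theta\|_0}\Big(1+\sum_{j=1}^{2p}\min\Big\{1,\frac{v_n\uP_{jj}}{t^2}\Big\}\Big).
\]

We turn to the converse, which is independent of the above. Its setting is that of \cite[Proposition~6]{LR19}. The vector $\theta$ is the indicator of a uniformly random set $\cH_1$ of prescribed size, with $|\cH_1|/p\to a>0$. Write $\uP_{[j]}$ for the $2\times2$ principal submatrix of $\uP$ on $\{j,j+p\}$. The \emph{paired limit assumption} is that the empirical law of
\[
\big(\theta_j,\ \uh^u_j-\theta_j,\ \uh^u_{j+p},\ \uP_{[j]}\big),\qquad j\in[p],
\]
converges weakly, almost surely, to the law of $(\Theta_1,U,V,\bU)$, where $(U,V)\sim\cN(0,\tau^2\bU)$ given $(\Theta_1,\bU)$.

\begin{prop}\label{prop:converse}
In this setting, suppose that $\bU_{11}>0$ almost surely. If $q<aL\,\Q^2\big(1/(\tau\sqrt L)\big)$, then
\[
\limsup_{p\to\infty}\pow\le1/2 .
\]
Unless $U=V$ almost surely, we also have $\tau\ge\sigma$, so that $q<aL\,\Q^2\big(1/(\sigma\sqrt L)\big)$ suffices.
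\end{prop}

For almost surely invertible $\bU$, for example, this is \cite[Proposition~6]{LR19} with $1/2$ in place of $3/4$. We do not claim that proposition in the two degenerate cases excluded here. Its original proof tacitly uses $\bU_{11}>0$ as well, and takes $\tau\ge\sigma$ as given.

\appendix

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

We use Stein's inequality (\cite{Ste81}; in this form, \cite[Theorem~2.1 and (2.6)]{BZ21}), which comes from two Gaussian integrations by parts. If $z\sim\cN(0,\bI_n)$ and $f:\R^n\to\R^n$ is weakly differentiable with Jacobian $J$, then
\begin{equation}\label{eq:stein}
\E\big(z^\top f(z)-\tr J(z)\big)^2\le\E\|f(z)\|^2+\E\|J(z)\|_F^2 .
\end{equation}
The standard facts on Lipschitz and weakly differentiable maps used below are in \cite{EG15}.

Let $h=\hat\theta-\theta$ and $r=\bY-\bX\hat\theta=\xi-\bX h$. Optimality gives $\bX^\top r=n\lambda g$ for a subgradient $g$ of $\|\cdot\|_1$ at $\hat\theta$. Thus $r^\top\bX h=n\lambda(\|\hat\theta\|_1-g^\top\theta)\ge-n\lambda\|\theta\|_1$, and expanding $\|\xi\|^2=\|r+\bX h\|^2$ yields
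\begin{equation}\label{eq:energy}
\|r\|^2+\|\bX h\|^2\le B:=\|\xi\|^2+2n\lambda\|\theta\|_1 .
\end{equation}

\noindent\textbf{One column.} Put $\omega=\bP_{jj}^{-1/2}$ and $z=\omega\bX\bP e_j$. Since $\bS\bP e_j=e_j$, the vector $z$ is $\cN(0,\bI_n)$ and independent of $\xi$ and the columns other than $\bX_j$. Also, $\bX_j-\omega z$ is a fixed linear combination of those columns. Let $\cV$ be their span and $D$ the distance from $z$ to $\cV$. Then
\begin{equation}\label{eq:dist}
\|\bX b\|\ge\omega|b_j|D\qquad\text{for all }b\in\R^m .
\end{equation}
The variable $D^2\sim\chi^2_{n-m+1}$ is independent of $B$, and $\E D^{-2}=1/\nu$ with $\nu=n-m-1$.

\medskip
\noindent\textbf{The Jacobian.} Freeze $\xi$ and the other columns, and view $\hat\theta$ and $r$ as functions of $z\notin\cV$. They are locally Lipschitz. Indeed, with $G=\bX^\top\bX\succ0$, $c=\bX^\top\bY$ and primes for a second value of $z$, the inequality $(g-g')^\top(\hat\theta-\hat\theta')\ge0$ gives
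$\lambda_{\min}(G)\|\hat\theta-\hat\theta'\|\le\|c-c'\|+\|(G-G')\hat\theta'\|$.

Let $S$ be the support of $\hat\theta$, $H$ the orthogonal projection onto the range of $\bX_S$, and $J$ the Jacobian of $r$. On each of the finitely many sets where the sign vector of $\hat\theta$ is constant, $\hat\theta_{S^c}$ and $\bX_S^\top r$ are constant, so their derivatives vanish almost everywhere on that set. Differentiating $r=\xi-\bX h$ and $\bX_S^\top r$ therefore gives, almost everywhere,
\[
(\bI_n-H)J=-\omega h_j(\bI_n-H),\qquad \bX_S^\top J=-\omega(e_j)_S\,r^\top .
\]
Together these say that
\begin{equation}\label{eq:J}
J=-\omega\big[h_j(\bI_n-H)+wr^\top\big],\qquad w:=\bX_S(\bX_S^\top\bX_S)^{-1}(e_j)_S,
\end{equation}
with $w=0$ if $j\notin S$. Taking the trace and comparing with \eqref{eq:lasso},
\begin{equation}\label{eq:id}
\omega(n-|S|)(\hat\theta^u_j-\theta_j)=\omega(n-|S|)h_j+z^\top r=(z^\top r-\tr J)-\omega w^\top r .
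\end{equation}

\noindent\textbf{The bound.} We have $w=\bX b$ for a vector $b$ with $b_j=\|w\|^2$. So \eqref{eq:dist} gives both $\omega\|w\|\le1/D$ and $\omega|h_j|\le\|\bX h\|/D$. The two terms of $J$ have orthogonal ranges, and \eqref{eq:energy} yields
\[
\|r\|^2\le B,\qquad \|J\|_F^2\le\frac{n\|\bX h\|^2+\|r\|^2}{D^2}\le\frac{nB}{D^2},\qquad(\omega w^\top r)^2\le\frac B{D^2}.
\]
In particular $r$ and $J$ are square integrable. As $\dim\cV\le n-3$, almost every line parallel to a coordinate axis avoids $\cV$, and $r$ is locally Lipschitz on such lines. Hence $r$ is weakly differentiable on $\R^n$. Square \eqref{eq:id}, use $n-|S|\ge\nu$, and apply \eqref{eq:stein} conditionally on the frozen variables:
\[
\omega^2\nu^2\,\E(\hat\theta^u_j-\theta_j)^2\le2\Big(1+\frac n\nu\Big)\E B+\frac2\nu\,\E B\le\frac{4n}\nu\,\E B .
\]
Since $\E B=n^2\sigma^2+2n\lambda\|\theta\|_1$, this is the claim. \qed

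\medskip
\noindent\emph{Remark.} A reader who grants the replica equation, as \cite{LR19} does, can stop at \eqref{eq:energy}. The equation reads $\tau^2=\sigma^2+\lim n^{-1}\E\|\bS^{1/2}h\|^2$, where now $h$ is the Lasso error for the design $\bS^{1/2}$, the noise $\cN(0,\tau^2\bI_m)$ and a weight $\mathsf d\lambda$ in place of $n\lambda$, with $\mathsf d\le\lim n/(n-m)$. For $m=2p$, \eqref{eq:energy} turns it into $\tau^2\le\sigma^2+\frac2\delta(\tau^2+2\mathsf d\lambda\beta)$, which bounds $\tau$ for every $\delta>2$.

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
The bound on $N_t$ is the portmanteau theorem for an open set. Fix $\ell>L$. For large $p$, at most $\ell m$ of the $\bP_{jj}$ exceed $\ell$. By the portmanteau theorem, $\p[\Upsilon>\ell]\le\ell$, and with Fatou's lemma and Chebyshev's inequality,
\[
\limsup_{p\to\infty}\E M_t/m\le\p\big[\tau\Upsilon^{1/2}|Z|\ge t\big]\le\ell+\tau^2\ell/t^2 .
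\]
If $\lim n/m>1$, apply instead Chebyshev's inequality and Lemma~\ref{lem:moment} to each $j$ with $\bP_{jj}\le\ell$. This gives $\E M_t/m\le\ell+v_n\ell/t^2$ for large $p$. In both cases let $\ell\downarrow L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For all but at most $M_t$ indices $j\in[p]$, the errors at $j$ and $j+p$ are both smaller than $t$, and then $\Delta_j>-t$ and $\Delta_j>|\theta_j|-2t$. Therefore
\[
\#\{j:\Delta_j\le-t\}\le M_t,\qquad\#\{j\in\cH_1:\Delta_j\ge t\}\ge N_t-M_t .
\]
We may assume $N_t-M_t\ge(M_t+1)/q$, since otherwise the claimed bound is negative. Then the ratio in \eqref{eq:T} is at most $q$ at $t$. The set $\mathcal D\cap[t,\infty)$ is nonempty, and moving $t$ up to its least element changes neither count in that ratio. So every $j$ with $\Delta_j\ge t$ is selected, and $|\hat\cH\cap\cH_1|\ge N_t-M_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
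Take expectations in Lemma~\ref{lem:count}, divide by $|\cH_1|=(\alpha+o(1))m$, and apply Lemma~\ref{lem:errors}. For every $t>0$,
\[
\liminf_{p\to\infty}\pow\ge\frac1\alpha\Big\{\p[|\Theta|>3t]-\frac{2L}q\Big(1+\frac v{t^2}\Big)\Big\},
\]
with $v=\tau^2$ or, if $\delta>2$, with $v=\lim v_n=v_*$. The supremum of the right side over $t$ is $1-C(L,v)$. Finally, $\limsup_{L\to0}C(L,v)\le\p[0<|\Theta|\le3t]/\alpha$ for every $t>0$, and this tends to $0$ with $t$.
\end{proof}

\section{Proof of Proposition~\ref{prop:converse}}

As in \cite{LR19}, we show that negative scores among the true signals push $T$ up to $1$.

Since $\cH_1$ is uniform, $\E[\Theta_1f(\bU)]=a\,\E f(\bU)$ for bounded continuous $f$. So $\Theta_1\in\{0,1\}$ is independent of $(U,V,\bU)$, and the empirical law of $(\Delta_j)_{j\in\cH_1}$ converges almost surely to the law of $W=|1+U|-|V|$. Exchanging $j$ and $j+p$ preserves $\uS$, so $\bU_{11}=\bU_{22}$. For $\ell<L$, more than a fraction $\ell$ of the $\uP_{jj}$ are eventually at least $\ell$. The portmanteau theorem and $\ell\uparrow L$ give $\p[\bU_{11}\ge L]\ge L$.

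Given $\bU$, one of the pairs $(U,\pm V)$ has nonnegative covariance, so its entries are i.i.d.\ conditionally on a common Gaussian summand. Jensen's inequality then gives $\p[|U|\wedge|V|\ge1\mid\bU]\ge\p[|U|\ge1\mid\bU]^2$, a special case of \v Sid\'ak's inequality \cite{Sid67}. As $(U,V)$ is symmetric and exchangeable,
\[
\p[W\le-1]\ge\p[U\le-1,\ |U|\le|V|]\ge\tfrac14\,\p[|U|\wedge|V|\ge1]\ge L\,\Q^2\Big(\frac1{\tau\sqrt L}\Big)>\frac qa .
\]
Fix $t\in(0,1)$. Almost surely, for large $p$, more than $qp$ scores lie below $-t$. The denominator in \eqref{eq:T} is at most $p$, so $T>t$. Thus $\limsup\pow\le\p[W\ge t]$, and $t\uparrow1$ gives $\limsup\pow\le\p[W\ge1]$. If $\bU$ is invertible, $W\ge1$ forces $|U|\ge|V|$, which has conditional probability $1/2$. If $\bU$ is singular, then $|U|=|V|$ and $W\ge1$ means $U\ge0$, which has conditional probability $1/2$ because $\bU_{11}>0$.

\medskip
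\noindent\textbf{Lower bound on $\tau$.} We compare with the optimal test between a variable and its knockoff, as in \cite{KR20}. Condition on $\cH_1$, fix $j\in\cH_1$, and let $R_j=\uh^u_j-\uh^u_{j+p}$. Let $\ut'$ be $\ut$ with entries $j$ and $j+p$ exchanged. Exchanging the two columns preserves the law of the design and reverses the sign of $R_j$, so $\p_{\ut}[R_j\le0]=\p_{\ut'}[R_j\ge0]$. Given the design, the two laws of $\bY$ are Gaussian with covariance $n\sigma^2\bI_n$, and their means differ by $\bX_j-\tilde\bX_j$. The Neyman--Pearson lemma, the identity $\E\|\bX_j-\tilde\bX_j\|^2=2ns_j$ and the convexity of $x\mapsto\Q(\sqrt x)$ give
\[
\p_{\ut}[R_j\le0]\ge\E\,\Q\Big(\frac{\|\bX_j-\tilde\bX_j\|}{2\sigma\sqrt n}\Big)\ge\Q\Big(\frac1{\sigma\sqrt{2/s_j}}\Big).
\]
The vector $e_j-e_{j+p}$ is an eigenvector of $\uS$ with eigenvalue $s_j$, so $2/s_j=(1,-1)\uP_{[j]}(1,-1)^\top$. Put $\Gamma=(1,-1)\bU(1,-1)^\top$. Averaging over $j\in\cH_1$ and over $\cH_1$, and letting $p\to\infty$,
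\[
\E\,\Q\Big(\frac1{\tau\sqrt\Gamma}\Big)=\p[1+U-V\le0]\ge\E\,\Q\Big(\frac1{\sigma\sqrt\Gamma}\Big),
\]
where $\Q(\infty)=0$. This forces $\tau\ge\sigma$ unless $\Gamma=0$ almost surely, that is, unless $U=V$ almost surely. \qed

\begin{thebibliography}{CMW23}\small

\bibitem[BC15]{BC15} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43, 2015.

\bibitem[BZ21]{BZ21} P.~C. Bellec and C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49, 2021. Numbering as in arXiv:1811.04121.

\bibitem[BZ22]{BZ22} P.~C. Bellec and C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. \emph{Bernoulli}, 28, 2022. arXiv:1902.08885.

\bibitem[BZ23]{BZ23} P.~C. Bellec and C.-H. Zhang. De-biasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.}, 51, 2023. arXiv:1912.11943.

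\bibitem[CFJL18]{CFJL18} E.~J. Cand\`es, Y.~Fan, L.~Janson and J.~Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80, 2018.

\bibitem[CMW23]{CMW23} M.~Celentano, A.~Montanari and Y.~Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.}, 51, 2023. arXiv:2007.13716.

\bibitem[EG15]{EG15} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. Revised edition, CRC Press, 2015.

\bibitem[FDLL20]{FDLL20} Y.~Fan, E.~Demirkaya, G.~Li and J.~Lv. RANK: large-scale inference with graphical nonlinear knockoffs. \emph{J. Amer. Statist. Assoc.}, 115, 2020. arXiv:1709.00092.

\bibitem[JM14]{JM14} A.~Javanmard and A.~Montanari. Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. \emph{IEEE Trans. Inform. Theory}, 60, 2014. arXiv:1301.4240.

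\bibitem[KLM20]{KLM20} Z.~T. Ke, J.~S. Liu and Y.~Ma. Power of knockoff: the impact of ranking algorithm, augmented design, and symmetric statistic. arXiv:2010.08132, 2020.

\bibitem[KR20]{KR20} E.~Katsevich and A.~Ramdas. On the power of conditional independence testing under model-X. arXiv:2005.05506, 2020.

\bibitem[LR19]{LR19} J.~Liu and P.~Rigollet. Power analysis of knockoff filters for correlated designs. \emph{Advances in Neural Information Processing Systems}, 2019. Numbering as in arXiv:1910.12428.

\bibitem[\v Sid67]{Sid67} Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.

\bibitem[SJ22]{SJ22} A.~Spector and L.~Janson. Powerful knockoffs via minimizing reconstructability. \emph{Ann. Statist.}, 50, 2022. arXiv:2011.14625.

\bibitem[Ste81]{Ste81} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9, 1981.

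\bibitem[WBC17]{WBC17} A.~Weinstein, R.~F. Barber and E.~J. Cand\`es. A power and prediction analysis for knockoffs with Lasso statistics. arXiv:1712.06465, 2017.

\bibitem[WJ20]{WJ20} W.~Wang and L.~Janson. A power analysis of the conditional randomization test and knockoffs. arXiv:2010.02304, 2020.

\end{thebibliography}

\end{document}
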